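# Cross-Validation of the Truncated Nearest-Neighbor Density Estimate: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Burman and Nolan showed that least squares cross-validation selects an asymptotically optimal number of neighbors, $n^\delta\le k\le n^{1-\delta}$, for the truncated Breiman–Meisel–Purcell density estimate on the line. We give a short, self-contained proof. After Poissonization, the error of cross-validation is a linear statistic plus a sum of local terms whose mean has an exact formula. No entropy bounds or U-process theory are needed. We assume that the density is bounded and continuous, and that the kernel is a symmetric Lipschitz density on $[-1,1]$, positive at the origin, with a derivative of bounded variation. The original differentiability and level-set conditions on the density are dropped, and the convergence is almost sure.

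**keywords:** density estimation, nearest-neighbor distance, cross-validation, integrated square error, Poissonization.

## 1. Introduction

A nearest-neighbor bandwidth adapts to the local height of a density, but it is computed from the same observations that are used to validate the estimate. This dependence is the obstacle to showing that cross-validation works.

Let $X_1,\dots,X_n$ be a sample from a distribution $P$ on the line with density $p$. Put $B(x,s)=[x-s,x+s]$, and let $r_k(x)$ be the least $s$ for which $B(x,s)$ holds at least $k$ observations. Fix $t>0$ and a kernel $\omega$, and write $K_{x,s}(y)=s^{-1}\omega((y-x)/s)$. The estimate of Breiman, Meisel and Purcell (1977), as truncated by Burman and Nolan (1989), is

$$\tilde p_k=\frac1n\sum_i K_{X_i,h_k(X_i)},\qquad h_k(x)=\min(r_k(x),\,tk/n).$$

Its loss and its cross-validation score are

$$ISE(k)=\int(\tilde p_k-p)^2,\qquad CV(k)=\int\tilde p_k^{\,2}-\frac{2}{n(n-1)}\sum_{i\ne j}K_{X_i,h_k(X_i)}(X_j).$$

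The main result of Burman and Nolan (1989, Lemma 4) is that, over $n^\delta\le k\le n^{1-\delta}$, the loss at the minimizer of $CV$ divided by the least loss tends to 1 in probability. They require a smooth kernel and a bounded, continuously differentiable $p$ for which $\{p=1/(2t)\}$ is a null set. Their proof expands $r_k$ to second order and treats a neighborhood of that level set separately. It also uses entropy bounds for several classes of functions and the U-process theory of Nolan and Pollard (1987).

Stone (1984) proved optimality of cross-validation for fixed bandwidths and bounded densities. Like Burman and Nolan, we follow his plan of comparing $CV$ with $ISE$ up to a term free of $k$. From Burman and Nolan we also take the radius of the ball of probability $k/n$ as a nonrandom stand-in for $r_k$. Li (1987) and Azadkia (2019) study the corresponding choice of $k$ in regression.

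Our proof works with a Poisson sample, a familiar device for nearest neighbors (see Hall, Park and Samworth 2008). Truncation then makes the contributions of separated intervals independent. Their total mean is computed from the fact that adding a point shifts the rank of a neighbor by one, which Rosset and Tibshirani (2020) and Kanagawa (2024) use in regression. The outside results we use are the inequalities of Bernstein and Khintchine and the Mecke formula.

Section 2 describes what truncation provides. The results are stated in Section 3 and proved in Section 4, with a routine concentration lemma left to the Appendix.

## 2. Truncation

Put $a=tk/n$, $M=\sup p$ and $\theta=\min(1/2,\,1/(4Mt))$. It is convenient to truncate from below as well as from above:

$$\langle s\rangle=\min(\max(s,\theta a),a),\qquad h(x)=\langle r_k(x)\rangle .$$

Here $r_k=\infty$ if there are fewer than $k$ points. We shall see that $h=h_k$ outside an event of negligible probability.

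Informally, replacing $h$ by a nonrandom bandwidth changes the error of cross-validation by a product of two fluctuations of size $k^{-1/2}$. The loss can itself be of order $1/k$, so bounding this product term by term is not enough. Two exact facts supply the missing cancellation.

First, the estimate is local: $h(x)$ depends only on the points in $B(x,a)$, and $K_{x,h(x)}$ vanishes off that interval.

Second, let $r_k^{+}$ be the $k$th nearest-neighbor distance of $x$ after points have been added at $x$ and at $y$. If $\omega$ vanishes off $(-1,1)$, then

$$K_{x,\langle r_k^{+}\rangle}(y)=K_{x,\langle r_{k-2}(x)\rangle}(y).\tag{1}$$

Indeed, if $|y-x|<r_{k-2}(x)$, then $r_k^+=r_{k-2}(x)$. Otherwise both radii are at most $|y-x|$. After truncation they are then either both equal to $\theta a$, or both at most $|y-x|$, in which case both sides of (1) are zero.

## 3. Asymptotics

The following assumptions hold throughout.

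* The density $p$ is bounded and continuous.
* The kernel $\omega$ is a symmetric Lipschitz density that vanishes off $(-1,1)$. Also $\omega(0)>0$, and $\omega'$ has a version of bounded variation.
* The numbers $t>0$ and $0<\delta<1/2$ are fixed, and $k$ ranges over the integers in $[n^\delta,n^{1-\delta}]$.

Every kernel allowed by Burman and Nolan qualifies, and so does the Epanechnikov kernel. Positive constants $c,C$ depend only on $p,\omega,t,\delta$, and $n$ is taken large. We write $Pf=\int f\,dP$, and $|\cdot|$ for the Lebesgue measure of a set. An event holds *with overwhelming probability* (w.o.p.) if, for every $m$, it fails with probability $O(n^{-m})$ uniformly in $k$. Put

$$L=n^{\delta/5},\qquad \eta=\sqrt{L/k},\qquad \epsilon_n(x)=\sup_{|y-x|\le tn^{-\delta}}|p(y)-p(x)|.$$

Then $\eta\le n^{-2\delta/5}$, and $P\epsilon_n\to0$ by bounded convergence.

The lemmas concern a Poisson sample $X_1,\dots,X_N$, where $N$ is Poisson with mean $n$ and independent of the $X_i$. Let $P_n$ put mass $1/n$ at each point, and let $\nu=P_n-P$. Define

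$$s_k(x)=\inf\{s:PB(x,s)\ge k/n\},\qquad g(x)=\langle s_k(x)\rangle,$$

$$\tilde p=\int K_{x,h(x)}\,P_n(dx),\qquad \bar p=\int K_{x,g(x)}\,P(dx),\qquad ISE=\int(\tilde p-p)^2 .$$

The function $g$ is 1-Lipschitz, because $B(x,s)\subset B(x',s+|x-x'|)$.

Cut the line into cells $I_j=[ja,(j+1)a)$, and put $I_j^*=I_{j-1}\cup I_j\cup I_{j+1}$. Let $d_j$ be the supremum of $|\nu J|$ over intervals $J\subset I_j^*$. Let $G$ be the event that

$$|\nu J|\le\sqrt{L\,PJ/n}+2L/n\quad\text{for every interval }J.$$

The radius $r_k$ can be unstable where $p$ is small right next to a heavy interval. For a constant $c_0$, collect these places in the nonrandom set

$$\Lambda=\{y:\ p(y)<c_0,\ \ PB(y,2a)\ge k/(2n)\},\qquad \lambda_j=|\Lambda\cap I_j^*|.$$

If $p$ is uniformly continuous and $c_0<1/(8t)$, then $\Lambda$ is empty for large $n$. In general its measure is controlled by the loss.

**1 LEMMA:** *There is a constant $c_0>0$ such that, on $G$,*

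*(a)* $\ |\Lambda|\le C\cdot ISE$;

*(b)* $\ |h(x)-g(x)|\le Cd_j+\lambda_j$ *for* $x\in I_j$;

*(c)* $\ P(\bar p-p)^2\le C(ISE+\eta^2)$. □

The next lemma gives the scale against which errors are measured.

**2 LEMMA:** *W.o.p., $ISE\ge c/k$.* □

The error of cross-validation is essentially $-2D$, where

$$D=U-P\tilde p-\nu p,\qquad U=n^{-2}\sum_{i\neq j}K_{X_i,h(X_i)}(X_j).$$

**3 LEMMA:** *W.o.p., $|D|\le C(P\epsilon_n+n^{-\delta/10})\,ISE$.* □

The theorem concerns the ordinary sample of size $n$ and the estimate of Section 1. It contains Lemma 4 of Burman and Nolan.

**4 THEOREM:** *Under the three assumptions above, let $k_{CV}$ minimize $CV(k)$ and let $k_{ISE}$ minimize $ISE(k)$. Then, almost surely,*

$$\frac{ISE(k_{CV})}{ISE(k_{ISE})}=1+O(P\epsilon_n+n^{-\delta/10})\longrightarrow1.\qquad\square$$

## 4. Proofs

We use the following concentration bounds for the Poisson sample.

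**5 LEMMA:** *(a) The event $G$ holds w.o.p. If $f$ is nonrandom and $|f|\le C$, then w.o.p. $|\nu f|\le\sqrt{L\,Pf^2/n}+L/n$.*

*(b) Let $Y_j$ be determined by the points in $I_j^*$, with $\sum|Y_j|\le Cn(1+N)^2$. Suppose that $\sum Y_j^2\le b^2$ on $G$, for a nonrandom $b\ge1/n$. Then w.o.p. $|\sum(Y_j-\mathbf EY_j)|\le Lb$.* □

Write $m_j=(P+P_n)I_j^*$. Since $L/n=a\eta^2/t$, on $G$ we have

$$\sum_j m_j\le 9,\qquad m_j\le Ca,\qquad d_j\le Ca\eta<\frac{k}{2n},\qquad d_j^2\le Ca\eta^2m_j.\tag{2}$$

For the last bound, use $d_j\le m_j$ if $m_j\le L/n$, and the definition of $G$ otherwise.

Let $V$ denote total variation. Integration by parts gives

$$|\nu f|\le d_j\,V(f)\quad\text{if }f\text{ vanishes off }I_j^*.\tag{3}$$

The derivatives of $K_{x,s}(y)$ in $x$ and $s$ are $-s^{-2}\omega'(u)$ and $-s^{-2}(\omega(u)+u\omega'(u))$, where $u=(y-x)/s$. Both have variation at most $C/s^2$ in $y$. Hence, for $s,s'\in[\theta a,a]$,

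$$V(K_{x,s})\le C/a,\qquad V(K_{x,s}-K_{x',s'})\le Ca^{-2}(|x-x'|+|s-s'|).\tag{4}$$

The same bounds hold for the supremum norms. In particular $\bar p\le C$, and $\tilde p\le C$ on $G$.

Finally, if $F\ge0$ vanishes on $[0,k/(2n))$ and $x\in I_j$, then

$$\int_0^aF(PB(x,s))\,ds\le c_0^{-1}\int_0^\infty F(v)\,dv+\lambda_j\sup F.\tag{5}$$

To see this, note that $PB(x+s,2a)\ge k/(2n)$ wherever the integrand is nonzero. So either $x+s\in\Lambda$, which gives the second term, or $\frac{d}{ds}PB(x,s)\ge p(x+s)\ge c_0$. In the latter case substitute $v=PB(x,s)$.

**PROOF OF LEMMA 1.a.** The argument is an iterated minorization, as for Markov chains. Choose $0<\beta\le\theta$ so that $\omega\ge\omega(0)/2$ on $[-\beta/\theta,\beta/\theta]$. Let $Af(y)$ be the Lebesgue average of $f$ over $B(y,\beta a)$, and put $\kappa=\min(1,\beta\omega(0))$. On $G$,

$$\tilde p(y)\ge\frac{\omega(0)}{2a}P_nB(y,\beta a)\ge\kappa Ap(y)-C\eta .$$

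With $e=|\tilde p-p|$, this gives $p\ge\kappa Ap-e-C\eta$. Fix an integer $R>2/\beta$ and iterate:

$$p\ge\kappa^RA^Rp-\sum_{i=0}^{R-1}A^ie-CR\eta .$$

The operator $A^R$ is convolution with $a^{-1}\psi(\cdot/a)$, where $\psi$ is the $R$-fold convolution of the uniform density on $[-\beta,\beta]$. Define $c_0>0$ by $3c_0=\kappa^R\min_{[-2,2]}\psi/(2t)$.

On $\Lambda$ we have $\kappa^RA^Rp\ge3c_0$ and $p<c_0$, so $\sum_{i<R}A^ie\ge c_0$ there. Since $A$ is a contraction of $L^2(\mathbb R)$, it follows that $c_0^2|\Lambda|\le R^2\int e^2$. □

**PROOF OF LEMMA 1.b.** Any $s$ strictly between $h(x)$ and $g(x)$ is strictly between $r_k(x)$ and $s_k(x)$. Then $k/n$ lies between $P_nB(x,s)$ and $PB(x,s)$, so $|PB(x,s)-k/n|\le d_j$. Apply (5) to the indicator of $[k/n-d_j,\,k/n+d_j]$, as (2) permits. □

**PROOF OF LEMMA 1.c.** For $y\in I_j$,

$$\tilde p(y)-\bar p(y)=\int[K_{x,h(x)}-K_{x,g(x)}](y)\,P_n(dx)+\int K_{x,g(x)}(y)\,\nu(dx).$$

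Both integrands vanish for $x\notin I_j^*$. By (2), (4) and part (b), the first integral is at most $C\eta+C(\lambda_{j-1}+\lambda_j+\lambda_{j+1})/a$ in absolute value. The second integrand is $Ca^{-2}$-Lipschitz in $x$, so by (3) its integral is at most $C\eta$ in absolute value.

Now use $PI_j\le Ma$, $\lambda_j\le3a$ and $\sum\lambda_j=3|\Lambda|$ to get $P(\tilde p-\bar p)^2\le C(\eta^2+|\Lambda|)$. Part (a) and the bound $P(\tilde p-p)^2\le M\cdot ISE$ finish the proof. □

**PROOF OF LEMMA 2.** Since $p$ is a continuous density, there is a compact interval $T$ of positive length on a neighborhood of which $c\le p\le1/(4t)$. If $x$ is within $a$ of $T$, then $PB(x,a)\le k/(2n)$, so $h(x)=a$ on $G$ by (2). Thus on $G$ the estimate agrees on $T$ with the fixed-bandwidth estimate $f=\int K_{x,a}\,P_n(dx)$.

We bound the $L^1$ error of $f$ from below in the usual way (compare Devroye and Györfi 1985). For $y\in T$, put $Z=f(y)-\mathbf Ef(y)$. Then

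$$\mathbf EZ^2=\frac1n\int K_{x,a}(y)^2P(dx)\in[c/k,\,C/k],\qquad \mathbf EZ^4=3(\mathbf EZ^2)^2+\frac1{n^3}\int K_{x,a}(y)^4P(dx)\le C/k^2 .$$

By the triangle and Hölder inequalities,

$$2\,\mathbf E|f(y)-p(y)|\ge\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}(\mathbf EZ^4)^{-1/2}\ge c/\sqrt k .$$

Let $Y_j=\int_{I_j\cap T}(|f-p|-|\mathbf Ef-p|)$. Then $|Y_j|\le\int_{I_j}|f-\mathbf Ef|$. These bounds sum to at most $1+N$, and on $G$ each is at most $Ca\eta$, by (2)–(4). At most $C/a$ of the $Y_j$ are nonzero, so Lemma 5.b applies with $b=C\eta\sqrt a$. Since $Lb\le Cn^{-\delta/5}/\sqrt k$, w.o.p. $\int_T|f-p|\ge c/\sqrt k$. The Cauchy–Schwarz inequality gives the lemma. □

**PROOF OF LEMMA 3.** Write $D=S+\nu(\bar p-p)$, where $S=U-P\tilde p-\nu\bar p$. We bound the fluctuation of $S$, then its mean, and then the linear term.

*The fluctuation.* Put $\phi(x,s)=\nu K_{x,s}$. Since $U$ is $P_n\tilde p$ with its diagonal removed, $S=\sum Y_j$, where

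$$Y_j=\int_{I_j}[\phi(x,h(x))-\phi(x,g(x))]\,P_n(dx)+\int_{I_j}\phi(x,g(x))\,\nu(dx)-\frac{\omega(0)}n\int_{I_j}\frac{P_n(dx)}{h(x)} .$$

Each $Y_j$ is determined by the points in $I_j^*$, and $\sum|Y_j|\le Ca^{-1}(1+N/n)^2$.

By (3) and (4), on $I_j\times[\theta a,a]$ the function $\phi$ is bounded by $Cd_j/a$ and is $Cd_j/a^2$-Lipschitz. On $G$, the first term of $Y_j$ is therefore at most $Cd_j(d_j+\lambda_j)/a$ in absolute value, by Lemma 1.b. The second integrand, set to zero off $I_j$, has variation at most $Cd_j/a$, so (3) bounds the second term by $Cd_j^2/a$. The third is bounded by $Cm_j/k$. With (2), this gives

$$|Y_j|\le C\eta^2m_j+C\eta\lambda_j,\qquad\Big(\sum Y_j^2\Big)^{1/2}\le C(\eta^2\sqrt a+\eta|\Lambda|).$$

By Lemma 5.b, w.o.p.

$$|S-\mathbf ES|\le CL(\eta^2\sqrt a+\eta|\Lambda|)\le Cn^{-\delta/10}(1/k+|\Lambda|).\tag{6}$$

*The mean.* Let $\xi=\sum_{i\le N}\delta_{X_i}$. The Mecke formula (Last and Penrose 2017, Chapter 4) states that, for measurable $f\ge0$,

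$$\mathbf E\sum_if(X_i;\xi)=n\int\mathbf Ef(x;\xi+\delta_x)\,P(dx),$$

$$\mathbf E\sum_{i\ne j}f(X_i,X_j;\xi)=n^2\iint\mathbf Ef(x,y;\xi+\delta_x+\delta_y)\,P(dx)P(dy).$$

Apply the first formula to $P\tilde p$, noting that a point added at $x$ turns $r_k(x)$ into $r_{k-1}(x)$. Apply the second to $U$, using (1). Since $\mathbf E\,\nu\bar p=0$, we obtain the exact formula

$$\mathbf ES=\int\mathbf E\big[PK_{x,\langle r_{k-2}(x)\rangle}-PK_{x,\langle r_{k-1}(x)\rangle}\big]\,P(dx).\tag{7}$$

All the kernels integrate to 1, so (4) gives

$$|PK_{x,s}-PK_{x,s'}|=\Big|\int(K_{x,s}-K_{x,s'})(y)\,(p(y)-p(x))\,dy\Big|\le C\epsilon_n(x)\,|s-s'|/a .$$

It remains to bound the expected gap between the two radii in (7). We have $r_{k-2}(x)\le s<r_{k-1}(x)$ exactly when $B(x,s)$ holds $k-2$ points. This has probability $\pi(nPB(x,s))$, where $\pi(u)=e^{-u}u^{k-2}/(k-2)!$. The function $\pi$ has integral 1. By Stirling's formula it is at most $C/\sqrt k$ everywhere, and at most $e^{-ck}\le 1/n$ on $[0,k/2]$. So for $x\in I_j$, (5) yields

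$$\mathbf E\big[\langle r_{k-1}(x)\rangle-\langle r_{k-2}(x)\rangle\big]=\int_{\theta a}^a\pi(nPB(x,s))\,ds\le\frac Cn+\frac{C\lambda_j}{\sqrt k}.$$

Insert these bounds in (7), and use $\epsilon_n\le M$ and $PI_j\le Ma$:

$$|\mathbf ES|\le C\,P\epsilon_n/k+C|\Lambda|/\sqrt k.\tag{8}$$

*The linear term.* By Lemmas 1.a and 2, w.o.p. $1/k+|\Lambda|\le C\cdot ISE$. Thus (6) and (8) are of the required size. On the same event, Lemma 1.c gives $P(\bar p-p)^2\le CL\cdot ISE$, and $1/n\le Cn^{-\delta}ISE$. So by Lemma 5.a, w.o.p.

$$|\nu(\bar p-p)|\le CL\sqrt{ISE/n}+L/n\le CLn^{-\delta/2}\,ISE=Cn^{-3\delta/10}\,ISE.\qquad\square$$

**PROOF OF THEOREM 4.** Given $N=n$, the Poisson sample is an ordinary sample of size $n$. Since $\mathbf P(N=n)\ge1/(e\sqrt n)$, whatever holds w.o.p. for the Poisson sample holds w.o.p. for the ordinary one. There are at most $n$ values of $k$. By the Borel–Cantelli lemma, almost surely for all large $n$, the event $G$ and the bounds of Lemmas 2 and 3 hold for every $k$.

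On $G$ we have $P_nB(x,\theta a)<2M\theta a+k/(2n)\le k/n$ for all $x$. Hence $h=h_k$ and $\tilde p=\tilde p_k$. Also $0\le U\le P_n\tilde p\le C$.

Put $Z_n=2P_np-Pp$, which does not depend on $k$. Expanding the square in $ISE(k)$ gives

$$CV(k)+Z_n-ISE(k)=-2D-\frac{2U}{n-1}.$$

By Lemmas 2 and 3, the right side is at most $\rho_nISE(k)$ in absolute value, where $\rho_n=C(P\epsilon_n+n^{-\delta/10})\to0$. Therefore

$$(1-\rho_n)ISE(k_{CV})\le CV(k_{CV})+Z_n\le CV(k_{ISE})+Z_n\le(1+\rho_n)ISE(k_{ISE}).\qquad\square$$

## Appendix

**PROOF OF LEMMA 5.a.** Bernstein's inequality for a Poisson sample states that

$$\mathbf P(|\nu f|\ge u)\le2\exp\Big(-\frac{nu^2}{2Pf^2+\frac23u\sup|f|}\Big).$$

For $u=\sqrt{L\,Pf^2/n}+L/n$ we have $nu^2\ge L\max(Pf^2,u)$, so the bound is at most $2e^{-cL}$. This proves the second claim.

For the first, cut the line into $n$ intervals of probability $1/n$. Apply the second claim to the indicators of the at most $n^2$ unions of consecutive pieces. Every interval $J$ lies between two such unions (the inner one possibly empty) whose probabilities differ by at most $2/n$. So w.o.p., for all $J$,

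$$|\nu J|\le\sqrt{L(PJ+2/n)/n}+L/n+2/n\le\sqrt{L\,PJ/n}+2L/n.\qquad\square$$

**PROOF OF LEMMA 5.b.** Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, with $q\ge2$ fixed. For independent $Y_j$, symmetrization and Khintchine's inequality give

$$\Big\|\sum(Y_j-\mathbf EY_j)\Big\|_q\le2\sqrt q\,\Big\|\Big(\sum Y_j^2\Big)^{1/2}\Big\|_q .$$

The bound on $\sum|Y_j|$ extends this to infinite sums by dominated convergence. Within each residue class of $j$ modulo 3, the intervals $I_j^*$ are disjoint, so our $Y_j$ are independent. Adding the three classes and splitting according to $G$, we get

$$\Big\|\sum(Y_j-\mathbf EY_j)\Big\|_q\le6\sqrt q\,\Big(b+Cn\,\|(1+N)^2\|_{2q}\,\mathbf P(G^c)^{1/(2q)}\Big)\le12\sqrt q\,b$$

for large $n$, by part (a) and $b\ge1/n$. By Markov's inequality, the sum exceeds $Lb$ in absolute value with probability at most $(12\sqrt q/L)^q$. Since $L=n^{\delta/5}$ and $q$ is arbitrary, the lemma follows. □
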